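# Exact Minimax Risk and Efficient Confidence Intervals for High-dimensional Regression with Missing Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** The theory of high-dimensional regression with missing covariates describes worst cases over well-conditioned designs, up to unspecified factors. We determine what missing covariates cost in an individual Gaussian regression problem. When entries are missing independently and completely at random, the local minimax risk is asymptotically that of a fully observed regression with an explicit design covariance $S$ and an explicit noise variance $\tau^2$. In the squared $S$-norm the risk is $\tau^2p/n$ without sparsity. Under sparsity it is $2\tau^2s\log(p/s)/n$, and $p$ may far exceed $n$. Not knowing the design covariance changes only $\tau^2$, by an explicit additive term. These formulas cover correlated designs with diverging condition number, on which the usual bias-corrected moments lose an unbounded factor. They come from a factorization of the Fisher information that is an inequality in every dimension and becomes an equality in most directions as the dimension grows. We also construct confidence intervals that attain the Cramér–Rao bound. They are computable in polynomial time for $p$ nearly as large as $n$, with no sparsity in the regression vector or the precision matrix.

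## 1 Introduction

With complete data, the difficulty of Gaussian linear regression is known precisely. Least squares has prediction risk $(1+o(1))\sigma^2p/n$ when $p=o(n)$, whatever the design covariance and the regression vector. For sparse vectors and isotropic designs, $p$ is replaced by $2s\log(p/s)$ [6, 16].

Missing covariates remove this invariance. Correlated covariates can substitute for one another, and an unobserved part of the signal acts as noise. Wang, Wang, Balakrishnan and Singh [19] asked how the error depends on the parameters of the model. They found that it scales with the observation rate $\rho$ as $1/\rho$ when the design covariance is known, and as $1/\rho^2$ when it is not.

Worst-case rates do not say how hard a given problem is, how much a known covariance is worth in that problem, or how short its confidence intervals can be. The obstacle is that the Fisher information averages over $2^p$ missingness patterns and has no usable inverse in general. We show that high dimension removes this obstacle.

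### 1.1 Preliminaries

Let
$$y=\langle X,\beta\rangle+\varepsilon,\qquad X\sim N_p(0,\Sigma),\qquad \varepsilon\sim N(0,\sigma^2),\tag{1}$$
with $X$ and $\varepsilon$ independent. Put $d=p+1$ and $Z=(X,y)$, and let $\Xi\succ0$ be the covariance of $Z$. We observe $n$ independent copies of $(O,Z_O)$. The *mask* $O\subseteq[d]$ is independent of $Z$ and contains each $j$ independently with known probability $\rho_j>0$. The setting of [19] has $\rho_d=1$. Taking $\rho_d<1$ adds unlabeled observations.

Write $\theta(b)=(-b,1)$. For a $d\times d$ matrix $A\succ0$, let $\beta(A)=A_{XX}^{-1}A_{Xy}$ and $\sigma^2(A)=\min_b\theta(b)^\top A\theta(b)$. Let $W_O(A)$ be $(A_{OO})^{-1}$ padded with zeros, and define
$$\Psi(A)=\{\mathbb E\,W_O(A)\}^{-1},\qquad \lambda(A)=\max\{t: t\Psi(A)\preceq A\}.\tag{2}$$
For $p\times p$ matrices these definitions use the mask $O\cap[p]$. We abbreviate $\Psi(\Xi)$ to $\Psi$. Our results are expressed through
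$$S=\Sigma\,\Psi(\Sigma)^{-1}\Sigma,\qquad \tau_{\rm k}^2=\sigma^2(\Psi),\qquad \tau_{\rm u}^2=\theta(\beta)^\top\Psi\,\theta(\beta).\tag{3}$$
We write $\tau=\tau_{\rm k}$ when $\Sigma$ is known and $\tau=\tau_{\rm u}$ when it is unknown.

The matrix $S$ is the covariance of the conditional mean of $X$ given its observed entries. To interpret $\tau$, let $\beta^O$ and $v_O$ be the coefficient vector and residual variance in the population regression of $y$ on the observed covariates. Block inversion gives
$$\Psi^{-1}=\Psi(\Sigma)^{-1}\oplus0+\rho_d\,\mathbb E\big[\theta(\beta^O)\theta(\beta^O)^\top/v_O\big].$$
Consequently $\bar\beta:=\beta(\Psi)=\mathbb E[\beta^O/v_O]/\mathbb E[1/v_O]$, and
$$\tau_{\rm k}^2=\frac1{\rho_d\,\mathbb E[1/v_O]},\qquad \tau_{\rm u}^2=\tau_{\rm k}^2+(\beta-\bar\beta)^\top\Psi_{XX}(\beta-\bar\beta),\tag{4}$$
$$(\Psi_{XX})^{-1}=\Psi(\Sigma)^{-1}+\rho_d\,\mathbb E\big[(\beta^O-\bar\beta)(\beta^O-\bar\beta)^\top/v_O\big].\tag{5}$$

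### 1.2 Related work

Loh and Wainwright [13] and Wang et al. [19] analyze sparse estimators built from bias-corrected pairwise moments. Chandrasekher, El Alaoui and Montanari [4] analyze imputation. Risebrow and Berrett [14] prove the lower bound conjectured in [19], conditionally on the masks. They also give matching rates in the low-dimensional and semi-supervised problems. These results hold up to factors that depend on the conditioning of the design. De-biased intervals appear in [2, 19], where they rest on sparsity of the precision matrix or of its rows.

Efficiency under missing data has mostly been studied in fixed dimension. Hartley and Hocking [10] give the Gaussian information, and Robins, Rotnitzky and Zhao [15] develop the semiparametric theory. For non-monotone patterns, Berrett [3] characterizes the efficiency bound as the value of an optimization problem. Cheng, Cheng and Duchi [5] prove local minimax results for regression with a fixed collection of patterns. We know of no earlier formula for the exact risk in growing dimension.

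Several of our tools are borrowed. Theorem 1(a) is a matrix form of the correlation inequality of Harris [9]. The matrix $\mathbb EW_O$ also governs randomized linear solvers [8]. The statistic (6) is Anderson's scoring step [1], and the sparse estimator adapts mirror averaging [11]. The sparse lower bound uses a block prior, as in [16], with the strong-converse argument of information theory. Our preliminary covariance estimate uses recursive preconditioning, as in [12]. Removing bias with products of independent estimates is also a standard device.

### 1.3 Outline

Section 2 gives the factorization (Theorem 1), the upper bounds (Theorem 2) and the matching lower bounds (Theorem 3). Section 3 treats confidence intervals (Theorem 4). Section 4 contains examples, and Section 5 discusses limitations. The main proofs are in Section 6, and auxiliary results are proved in the supplement.

### 1.4 Notation

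We write $\|x\|_B^2=x^\top Bx$ and $\langle D,D'\rangle=\operatorname{tr}(DD')$ for symmetric matrices, and use $\preceq$ for the Loewner order. All model parameters may vary with $n$. Constants $c,C$ depend only on the constants in the assumptions.

## 2 Exactly Optimal Estimation

### 2.1 The estimators

Fix a weight matrix $A\succ0$, to be thought of as a rough estimate of $\Xi$. Let $S_A$ and $\tau_A$ be the quantities in (3) computed from $A$. For a batch of observations put $W_i=W_{O_i}(A)$ and
$$\mathcal H(D)=\sum_iW_iDW_i,\qquad G=\mathcal H^{-1}\Big(\sum_iW_iZ_iZ_i^\top W_i\Big).\tag{6}$$
Here $\mathcal H$ acts on symmetric matrices, and a pseudo-inverse is used if it is singular. Only observed entries enter $G$. Define
$$g(b)=A_{XX}^{-1}\big\{[G\theta(b')]_X+\Sigma(b'-b)\big\},\qquad b'=\begin{cases}b&\Sigma\text{ unknown},\\ \beta(\Psi(A))&\Sigma\text{ known}.\end{cases}\tag{7}$$
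In the first case the term containing $\Sigma$ vanishes. Also put $z(b)=A_{XX}^{-1}[\Psi(A)\theta(b')]_X$ and
$$\mathcal K=\{b:\|b-\beta(A)\|_{A_{XX}}\le\sigma(A)\}.$$

Fix a small $\gamma>0$. Using the first $\lfloor\gamma n\rfloor$ observations, compute
$$\widetilde\beta\in\operatorname{argmin}\{\theta(b)^\top G\theta(b): b\in\mathcal K,\ \|b\|_0\le s\}.$$

**Dense estimator** ($s=p$). Set $\widehat\beta=\widetilde\beta+g(\widetilde\beta)$, with $g$ computed from all remaining observations.

**Sparse estimator.** Let $k=s\log(p/s)$, $r^2=k/n$ and $\|\cdot\|_*=\|\cdot\|_{S_A}/\tau_A$. Let $\Pi$ be the $S_A$-orthogonal projection onto the span of $z(\beta(A))$, and let $Q=S_A(I-\Pi)/\tau_A^2$.

1. Take a smallest $\gamma r$-net $\mathcal C$, in $\|\cdot\|_*$, of the set $\{b:\|b\|_0\le s,\ \|b-\widetilde\beta\|_*\le r/\gamma\}$. Let $\pi_1$ be uniform on $\mathcal C$.
2. Reserve $\lfloor\gamma n\rfloor$ further observations. Divide the rest into $T$ batches of size $m=\lceil\sqrt{(n/k)\log(np)}\rceil$. With $b_t=\sum_b\pi_t(b)b$ and $g_t$ computed from batch $t$, update
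$$\pi_{t+1}(b)\propto\pi_t(b)e^{f_t(b)},\qquad f_t(b)=m(b-b_t)^\top Qg_t(b_t)-\tfrac m2\|b-b_t\|_Q^2.$$
3. Set $\bar b=T^{-1}\sum_{t\le T}b_t$ and $\widehat\beta=\bar b+\Pi g(\bar b)$, with $g$ computed from the reserved observations.

For both estimators, an output outside $\mathcal K$ is replaced by $\beta(A)$.

### 2.2 Assumptions

- **(A1)** *Gaussian model:* the complete data follow (1).
- **(A2)** *Missing completely at random:* the masks are as in Section 1.1.
- **(A3)** *Observability:* $\min\{\lambda(\Xi),\lambda(\Sigma)\}\ge\lambda_0$ for a constant $\lambda_0>0$.
- **(A4)** *Regime and loss:* the loss is $\|\widehat\beta-\beta\|_B^2$, and one of the following holds.
  - *Dense:* $s=k=p\to\infty$, $p=o(n)$, and $c\Sigma\preceq B\preceq C\Sigma$.
  - *Sparse:* $1\le s=o(p)$, $k=s\log(p/s)$, $k\log(np)=o(n)$, and $B=S$.

Assumption (A3) says that masking retains, on average, a fixed fraction of the information about every location shift. It holds when $\Xi$ is well conditioned and the $\rho_j$ are bounded below. It also holds for many nearly singular models (Section 4).

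### 2.3 Exact risks and minimax lower bounds

Write $W_O=W_O(\Xi)$. The Fisher information of one observation about a perturbation $\Delta$ of $\Xi$ is $\mathcal I(\Delta)=\frac12\mathbb E\operatorname{tr}(W_O\Delta W_O\Delta)$.

**Theorem 1.** *Under (A1) and (A2), the following hold for every $\Xi\succ0$.*

*(a) $\mathbb E[W_O\otimes W_O]\succeq\Psi^{-1}\otimes\Psi^{-1}$.*

*(b) For each $a\in\mathbb R^d$ there is $R_a\succeq0$ such that, for all $h$,*
$$\mathcal I(ah^\top+ha^\top)=(a^\top\Psi^{-1}a)(h^\top\Psi^{-1}h)+h^\top R_ah,\qquad \operatorname{tr}(R_a\Xi)\le(1+\sqrt d/4)\,a^\top\Xi^{-1}a.$$

Part (a) says that a masked observation from $N(0,\Xi)$ is at least as informative as a complete one from $N(0,\Psi)$. In part (b), the product term has trace of order $d\,a^\top\Xi^{-1}a$ under (A3). The remainder is smaller by a factor of order $\sqrt d$.

The estimators need only a consistent weight matrix:
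$$(1-\eta)A\preceq\Xi\preceq(1+\eta)A,\qquad\eta\to0.\tag{8}$$
Define
$$\mathcal R_n=\frac{\tau^2\operatorname{tr}(BS^{-1})}n\ \ \text{(dense)},\qquad \mathcal R_n=\frac{2\tau^2s\log(p/s)}n\ \ \text{(sparse)}.\tag{9}$$

**Theorem 2.** *Assume (A1)–(A4) and $\|\beta\|_0\le s$, and let $A$ be deterministic and satisfy (8). For known and for unknown covariance, and every sufficiently small fixed $\gamma$,*
$$\limsup_{n\to\infty}\ \mathbb E\|\widehat\beta-\beta\|_B^2/\mathcal R_n\le1+3\gamma.$$

No rate is required of $\eta$. By conditioning, $A$ may be any consistent estimate computed from $o(n)$ separate observations. The next lemma supplies one in the dense regime when $(p+\log n)\log\kappa=o(n)$.

**Lemma 1.** *Assume (A1)–(A3) and $\kappa^{-1}I\preceq\Xi\preceq I$, with $\kappa\ge2$ and $\lambda_0$ known. Let $t\ge1$ and $n_0\ge C(d+t)\log\kappa$. From $n_0$ observations and $\operatorname{poly}(d,n_0)$ arithmetic operations, one can compute $A$ satisfying the inequalities in (8) with $\eta\le C\sqrt{(d+t)/n_0}$, with probability at least $1-Ce^{-t}\log\kappa$.*

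The risk (9) cannot be improved, even by an estimator that knows $\Xi$ up to a vanishing relative error. Let
$$\mathcal N=\{\Xi':(1-\eta)\Xi\preceq\Xi'\preceq(1+\eta)\Xi,\ \ \|\beta(\Xi')\|_0\le s\}.$$
In the known-covariance problem, add the constraint $\Xi'_{XX}=\Sigma$.

**Theorem 3.** *Assume (A1)–(A4), $\eta\to0$ and $n\eta^2/k\to\infty$. In the sparse regime, assume also that $\|\beta\|_0=o(s)$ and that the correlation matrix of $X$ has bounded operator norm. Then, for known and for unknown covariance,*
$$\inf_{\widehat\beta}\ \sup_{\Xi'\in\mathcal N}\ \mathbb E_{\Xi'}\|\widehat\beta-\beta(\Xi')\|_B^2=(1+o(1))\,\mathcal R_n.$$
*The same holds when $\sigma$ is known.*

**Remarks.**

1. By (4), the price of an unknown covariance is a squared distance between $\beta$ and a weighted average of the pattern-wise regression vectors. The same quantity appears in the dense and sparse problems.
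2. Equation (7) explains the dichotomy found in [19]. The noise in $g$ has size $\theta(b')^\top\Psi\theta(b')$. Knowing $\Sigma$ allows this to be minimized over $b'$. Otherwise $b'$ has to stay near $\beta$.
3. When $\rho_d<1$, the term $\tau_{\rm k}^2/n$ depends on the expected labeled sample size $n\rho_d$. The second term in (4) is divided by the total sample size. This gives the exact value of unlabeled data.
4. The condition $\|\beta\|_0=o(s)$ concerns only the center of $\mathcal N$. It leaves room for the weak coefficients that produce the logarithm.

For designs near the identity, as in the lower bounds of [19], the local result yields the global minimax risk.

**Corollary 1.** *Fix $\sigma,M>0$ and $\rho\in(0,1]$. Let $\rho_j=\rho$ for $j\le p$, and $\rho_d=1$. In the sparse regime, with $s\to\infty$ and $\eta$ as in Theorem 3,*
$$\inf_{\widehat\beta}\sup_{\substack{\|\beta\|_0\le s,\ \|\beta\|_2\le M\\ \|\Sigma-I\|_{\rm op}\le\eta}}\mathbb E\|\widehat\beta-\beta\|_2^2\ \sim\ \Big(\frac{\sigma^2}\rho+\frac{1-\rho}{\rho^2}M^2\Big)\frac{2s\log(p/s)}n.$$
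*If $\Sigma=I$ is known, the same holds with $\rho^2$ replaced by $\rho$.*

## 3 Confidence intervals for regression coefficients

Consider a contrast $u^\top\beta$ with $u\ne0$. Let $D(w,b)$ be the symmetric part of $(w,0)\theta(b)^\top$, and let $H_A(D)=\mathbb E[W_O(A)DW_O(A)]$. The gradient of $u^\top\beta(\Xi)$ is $D_0=D(\Sigma^{-1}u,\beta)$. The Cramér–Rao bound in the Gaussian model with $\Xi$ unknown is therefore
$$V_u=2\langle D_0,H_\Xi^{-1}D_0\rangle.$$

Given preliminary estimates $(A,b,w)$, compute (6) from $n-o(n)$ independent observations and set
$$\widehat\psi=u^\top b+w^\top[G\theta(b)]_X,\qquad \widehat V=2n\langle D(w,b),\mathcal H^{-1}D(w,b)\rangle.$$
We require (8) with probability tending to one, together with
$$\frac{\|b-\beta\|_\Sigma}\sigma+\frac{\|w-\Sigma^{-1}u\|_\Sigma}{\|u\|_{\Sigma^{-1}}}+\frac{\sqrt n\,|(u-\Sigma w)^\top(b-\beta)|}{\sigma\|u\|_{\Sigma^{-1}}}\overset p\to0.\tag{10}$$

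**Theorem 4.** *Assume (A1)–(A3).*

*(a) Under (8) and (10), $\widehat V/V_u\overset p\to1$ and $\sqrt{n/\widehat V}\,(\widehat\psi-u^\top\beta)\overset d\to N(0,1)$.*

*(b) In the setting of Lemma 1, suppose $(p+\log n)\log(n\kappa)=o(n)$. Then estimates satisfying (8) and (10) can be computed in polynomial time from $o(n)$ observations. No sparsity of $\beta$, $u$ or $\Sigma^{-1}$ is needed.*

**Remarks.**

1. The interval $\widehat\psi\pm\Phi^{-1}(1-\alpha/2)(\widehat V/n)^{1/2}$ has asymptotic coverage $1-\alpha$ and the Cramér–Rao length.
2. Part (a) allows $p\gg n$. For example, the last term of (10) can be controlled by $\|u-\Sigma w\|_\infty\|b-\beta\|_1$, as for the Dantzig and CLIME estimates of [19]. In that case $V_u$ remains the bound of the unrestricted Gaussian model.
3. Theorem 1(a) gives $V_u\le\sigma^2u^\top\Sigma^{-1}u/\lambda(\Xi)^2$.

## 4 Examples

**Proposition 1.** *Let $\rho_*=\min_j\rho_j$.*

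*(a) $\lambda(A)\ge\rho_*\lambda_{\min}(A)/\lambda_{\max}(A)$.*

*(b) If $A^{-1}=\sum_l\Theta_l$, with $\Theta_l\succeq0$ supported on $J_l\times J_l$, then $\lambda(A)\ge\min_l\prod_{j\in J_l}\rho_j$.*

*(c) If $\rho_d=1$, then $\lambda(\Xi)\ge\lambda(\Sigma)/(1+\|\beta\|_\Sigma^2/\sigma^2)$.*

Part (b) covers independent blocks of bounded size, Markov chains, and Gaussian Bayesian networks of bounded in-degree. The correlations may be arbitrarily strong. In both examples below, $\rho_j=\rho<1$ for $j\le p$ and $\rho_d=1$.

**Strong correlation.** Let $\Sigma_{jl}=\phi^{|j-l|}$ and $\beta=0$. Then $\lambda(\Sigma)\ge\rho^2$ and $\tau=\sigma$, so the dense risk with $B=\Sigma$ is at most $\sigma^2p/(\rho^2n)$ for every $\phi$. Let $\widetilde X$ be the zero-imputed design matrix divided by $\rho$. The leading term of the de-biased estimator of [19] is $\Sigma^{-1}\widetilde X^\top y/n$. Its risk is
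$$\frac{\sigma^2}n\Big(p+\frac{1-\rho}\rho\operatorname{tr}\Sigma^{-1}\Big)\ \ge\ \frac{\sigma^2p}n\cdot\frac{1-\rho}{\rho(1-\phi^2)}.$$
For $\phi=1-1/n$ this exceeds the optimum by a factor of order $n$.

**Strong signal.** Let $\Sigma=I$, $\beta=Me_1$ and $j\ne1$. The limiting variance in [19] for coordinate $j$ is $\sigma^2/\rho+(1-\rho)M^2/\rho^2$. Proposition 1(b) gives $\lambda(\Xi)\ge\rho$, so $V_{e_j}\le\sigma^2/\rho^2$ for every $M$.

## 5 Discussion

At the level of minimax risk, independent missingness replaces the pair $(\Sigma,\sigma^2)$ by $(S,\tau^2)$. The formulas are specific to Gaussian data and independent masks. We have kept $\lambda_0$ fixed, which excludes problems where the information comes mainly from very rare patterns.

The sparse result has three further limitations. The estimator enumerates supports and does not run in polynomial time. The sample size must exceed the order needed for consistency by a factor $\log(np)$. Finally, when $p\gg n$, adapting to the center of $\mathcal N$ by our method needs a consistent weight matrix, and hence structure on $\Sigma$ or additional unlabeled data. We do not determine the exact global risk when no such matrix is available.

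## 6 Proofs

### 6.1 Additional notation

We use the identities
$$x^\top W_O(A)x=\max_{\operatorname{supp}(w)\subseteq O}\{2x^\top w-w^\top Aw\}=\min_{w_O=x_O}w^\top A^{-1}w.\tag{11}$$
They show that $W_O(A)$ increases with $O$ and decreases with $A$. Hence $\Psi(\cdot)$ is monotone and homogeneous, and $\Psi(A)\succeq A$. Also, $A^{1/2}W_O(A)A^{1/2}$ is an orthogonal projection of rank $|O|$.

In this section we rescale $y$ so that $\sigma=1$, and write $|\delta|=\|\delta\|_\Sigma$. Under (A3), $\lambda_0\Sigma\preceq S\preceq\Sigma$ and $1\le\tau^2\le1/\lambda_0$. Under (8), monotonicity and homogeneity give the following for large $n$:

- $\lambda(A)\ge\lambda_0/2$ and $|\beta(A)-\beta|=O(\eta)$;
- $\Psi(A)$, $S_A$ and $\tau_A^2$ are within factors $1\pm O(\eta)$ of $\Psi$, $S$ and $\tau^2$;
- $K=I-A_{XX}^{-1}\Sigma$ satisfies $|K\delta|\le\eta|\delta|$.

For $\alpha\in(0,1/2]$, call the masks of a batch of size $m$ *regular* if $(1-\alpha)mH_A\preceq\mathcal H\preceq(1+\alpha)mH_A$. Put $V(D)=2\langle D,\mathcal H^{-1}D\rangle$. The next lemma is proved in the supplement.

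**Lemma 2.** *Let $A$ be fixed, with $t_1A\preceq\Xi\preceq t_2A$ and $t_1\ge0$. The masks are regular with probability at least $1-2d^2e^{-\alpha^2\lambda(A)^2m/3}$. Conditionally on regular masks:*

*(a) $\langle D,G-\Xi\rangle$ has the law of $\sum_l\mu_l(\chi_l^2-1)$, with independent $\chi^2_1$ variables, where*
$$t_1^2V(D)\le2\sum_l\mu_l^2\le t_2^2V(D),\qquad\max_l\mu_l^2\le\frac{t_2^2V(D)}{m\lambda(A)^2}.$$

*(b) If $D$ is the symmetric part of $xw^\top$, then*
$$(1-\alpha)mV(D)\le\|x\|_{\Psi(A)}^2\|w\|_{\Psi(A)}^2+(x^\top\Psi(A)w)^2.$$

*(c) Suppose $t_2\le2$ and $\lambda(A)\ge c$, and fix a subspace of dimension $q$. With probability at least $1-e^{-t}$, every $x$ in it satisfies*
$$|x^\top(G-\Xi)x|\le C\Big\{\sqrt{\tfrac{q+t}m}+\tfrac{q+t}m\Big\}\|x\|_A^2.$$

Regularity needs only $m\gg\log d$, which is why $p$ may exceed $n$.

### 6.2 Proof of Theorem 1

Let $\omega_j=1\{j\in O\}$ and $F_j=\mathbb E[W_O\mid\omega_1,\dots,\omega_j]$. By independence and the monotonicity of $W_O$ in $O$,
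$$F_j-F_{j-1}=(\omega_j-\rho_j)U_j,$$
where $U_j\succeq0$ depends only on $\omega_1,\dots,\omega_{j-1}$. Orthogonality of martingale increments gives
$$\mathbb E[W_O\otimes W_O]-\Psi^{-1}\otimes\Psi^{-1}=\sum_j\rho_j(1-\rho_j)\mathbb E[U_j\otimes U_j]\succeq0.$$
This proves (a).

For (b), expand $\mathcal I(ah^\top+ha^\top)=\mathbb E[(a^\top W_Oa)(h^\top W_Oh)+(a^\top W_Oh)^2]$. Thus
$$h^\top R_ah=\operatorname{Cov}(a^\top W_Oa,\,h^\top W_Oh)+\mathbb E(a^\top W_Oh)^2.$$
The covariance is nonnegative by (a), applied to $a\otimes h$. Since $\operatorname{tr}(W_O\Xi)=|O|$ and $W_O\Xi W_O=W_O$,
$$\operatorname{tr}(R_a\Xi)=\operatorname{Cov}(a^\top W_Oa,|O|)+a^\top\Psi^{-1}a.$$
Now $a^\top W_Oa\in[0,a^\top\Xi^{-1}a]$ and $\operatorname{Var}|O|\le d/4$. Cauchy–Schwarz completes the proof. ∎

### 6.3 Proof of Theorem 2

Let $\alpha\to0$ so slowly that $\alpha^2m/\log(np)\to\infty$ for every batch size $m$ in use. All batches are then regular with probability $1-o(1/n)$. The loss is bounded on $\mathcal K$, so we may condition on regular masks. For large $n$, replacing a point outside $\mathcal K$ by $\beta(A)$ decreases the loss, so we ignore that step. The symbols $O(\cdot)$ and $o(\cdot)$ may depend on $\gamma$.

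**The update.** For $b$ independent of the batch,
$$g(b)=(I-K)(\beta-b)+\xi(b),\qquad\xi(b)=A_{XX}^{-1}[(G-\Xi)\theta(b')]_X,$$
and $\xi(b)$ is centered. By (5), $\Psi(A)_{XX}\preceq\Psi(A_{XX})$. Lemma 2 therefore gives
$$\operatorname{Cov}\xi(b)\preceq\frac{(1+\eta)^2}{(1-\alpha)m}\Big\{\|\theta(b')\|_{\Psi(A)}^2S_A^{-1}+z(b)z(b)^\top\Big\}.\tag{12}$$
At $b=\beta(A)$ we have $\|\theta(b')\|_{\Psi(A)}=\tau_A$ and $|z(b)|\le C$. Both $\|\theta(b')\|_{\Psi(A)}$ and $z(b)$ are $C$-Lipschitz in $b$ with respect to $|\cdot|$.

**The initial estimate.** Let $\Omega$ be the largest operator norm of $G-\Xi$, relative to $\Xi$, on a coordinate subspace generated by $y$ and at most $2s$ covariates. Put $\delta=\widetilde\beta-\beta$. For large $n$, $\beta$ is feasible and $|\delta|\le2$. Comparing objective values gives $|\delta|^2\le\Omega(|\delta|^2+2|\delta|)$, so $|\delta|\le\min\{4\Omega,2\}$.

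There are at most $e^{Ck}$ such subspaces, each of dimension at most $Ck$. Lemma 2(c) gives, with $C$ independent of $\gamma$,
$$\mathbb P\{|\widetilde\beta-\beta|^2>C(k+t)/(\gamma n)\}\le e^{-t}\qquad(t\ge0).\tag{13}$$

**Dense regime.** Here $\widehat\beta-\beta=K(\widetilde\beta-\beta)+\xi(\widetilde\beta)$. By (12) and (13),
$$\mathbb E\|\widehat\beta-\beta\|_B^2\le O(\eta^2p/n)+\frac{(\tau^2+o(1))\operatorname{tr}(BS^{-1})+C}{(1-\gamma)n}.$$
Since $\operatorname{tr}(BS^{-1})\ge cp\to\infty$, the claim follows.

**Sparse regime.** A volume bound and $p/s\to\infty$ give
$$\log|\mathcal C|\le\log\binom ps+s\log(3/\gamma^2)=(1+o(1))k.$$
Also $mr^2\to0$. First condition on the event $\mathcal E=\{\|\widetilde\beta-\beta\|_*\le r/\gamma\}$. On it, $\beta$, every $b_t$ and every $b\in\mathcal C$ are within $O(r)$ of one another. Decompose
$$f_t(b)=\varphi_t(b)+\zeta_t(b)-\tfrac m2\|b-b_t\|_Q^2,$$
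$$\varphi_t(b)=m(b-b_t)^\top Q(I-K)(\beta-b_t),\qquad\zeta_t(b)=m(b-b_t)^\top Q\xi_t(b_t).$$

Write $\mathbb E_t$ for expectation given the earlier batches. We have $\tau_A^2QS_A^{-1}Q=Q$, $Qz(\beta(A))=0$ and $|b_t-\beta(A)|=o(1)$. So (12) yields, uniformly in $b$ and $t$,
$$\operatorname{Var}_t\zeta_t(b)\le m\|b-b_t\|_Q^2+o(mr^2).$$
This variance tends to zero. By Lemma 2(a) and Fact 2 of the supplement,
$$\mathbb E_te^{f_t(b)}\le\exp\{\varphi_t(b)+o(mr^2)\}.$$
Moreover $\sum_b\pi_t(b)\varphi_t(b)=0$ and $|\varphi_t(b)|=O(mr^2)$, so $\sum_b\pi_t(b)e^{\varphi_t(b)}\le1+O(m^2r^4)$. By Jensen's inequality, the normalizer $\Lambda_t=\sum_b\pi_t(b)e^{f_t(b)}$ satisfies $\mathbb E_t\log\Lambda_t\le o(mr^2)$.

Choose $b^\circ\in\mathcal C$ with $\|b^\circ-\beta\|_*\le\gamma r$. Since $\pi_{T+1}(b^\circ)\le1$,
$$\sum_tf_t(b^\circ)\le\log|\mathcal C|+\sum_t\log\Lambda_t.$$
On the other hand, the term containing $K$ is $O(\eta mr^2)$, and hence
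$$\mathbb E_tf_t(b^\circ)=\tfrac m2\big(\|b_t-\beta\|_Q^2-\|b^\circ-\beta\|_Q^2\big)+o(mr^2).$$
Sum over $t$, use $Tm=(1-2\gamma-o(1))n$, and apply convexity:
$$\mathbb E\big[\|\bar b-\beta\|_Q^2\mid\mathcal E\big]\le\Big(\frac2{1-2\gamma}+\gamma^2+o(1)\Big)r^2.$$

Outside $\mathcal E$ we have $\|\bar b-\beta\|_*\le2\|\widetilde\beta-\beta\|_*$. For small $\gamma$, this event corresponds to $t\ge k$ in (13), and integrating the tail shows that it contributes $o(r^2)$. In particular, $\mathbb E\|\bar b-\beta\|_*^2=O(r^2)$.

Finally, $\|x\|_*^2=\|x\|_Q^2+\|\Pi x\|_*^2$ for every $x$. Step 3 leaves the $Q$-seminorm of the error unchanged, while
$$\Pi(\widehat\beta-\beta)=\Pi K(\bar b-\beta)+\Pi\xi(\bar b).$$
As $\Pi$ has rank at most one, (12) bounds its mean square by $O(\eta^2r^2+1/n)=o(r^2)$. Multiplying by $\tau_A^2$ proves the theorem. ∎

### 6.4 Proof of Theorem 3

For the upper bound, apply Theorem 2 with $A=\Xi$ along an arbitrary sequence $\Xi'\in\mathcal N$, and let $\gamma\to0$.

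**A least favorable family.** Take $a=\Psi\theta(\beta)/\tau_{\rm u}^2$ if $\Sigma$ is unknown, and $a=e_d$ if it is known. In both cases $\theta(\beta)^\top a=1$ and $a^\top\Psi^{-1}a=\tau^{-2}$, so $a^\top\Xi^{-1}a\le C$. Let $\Xi_\delta$ be the model with regression vector $\beta+\delta$, noise variance one, and design covariance
$$\Sigma+a_X(\Sigma\delta)^\top+(\Sigma\delta)a_X^\top.$$
In the known case $a_X=0$, so the design covariance does not change.

Put $v=\Sigma^{1/2}\delta$, $\tilde a=\Sigma^{-1/2}a_X$ and $N=I+\tilde av^\top+v\tilde a^\top$. In the coordinates $(\Sigma^{-1/2}X,\ y-X^\top\beta)$, the matrix $\Xi$ becomes $I$, the vector $a$ becomes $(\tilde a,1)$, and $\Xi_\delta$ becomes
$$\begin{pmatrix}N&Nv\\ v^\top N&1+v^\top Nv\end{pmatrix}.$$
Two facts follow from this expression.

- If $|\delta|\le c\eta$, then $(1-\eta)\Xi\preceq\Xi_\delta\preceq(1+\eta)\Xi$.
- The derivative of $\Xi_\delta$ in a direction $x$ is $ah^\top+ha^\top$, with $h=\Xi(x,0)$, plus a remainder. In these coordinates the remainder has Frobenius norm at most $C|\delta||x|$.

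Define $\mathcal J$ by $x^\top\mathcal Jx=\mathcal I(ah^\top+ha^\top)$. Uniformly over $|\delta|\le c\eta$, the information in direction $x$ is then $x^\top\mathcal Jx+o(|x|^2)$.

The matrix $\Psi^{-1}-\Psi(\Sigma)^{-1}\oplus0$ is positive semidefinite, and its product with $\Xi$ has trace $\rho_d\le1$. Together with Theorem 1(b), this gives
$$\mathcal J=S/\tau^2+R,\qquad R\succeq0,\qquad\operatorname{tr}(R\Sigma^{-1})\le C\sqrt p.\tag{14}$$

**Dense regime.** Give the coordinates of $v$ independent cosine-squared priors on $[-c\eta/\sqrt p,\,c\eta/\sqrt p]$. The prior information is $O(p/\eta^2)I=o(n)I$. Let $F=\Sigma^{-1/2}S\Sigma^{-1/2}/\tau^2\succeq\lambda_0^2I$. By (14), the sum of the expected sample information and the prior information is at most $n(F+R')$, where $R'\succeq0$ and $\operatorname{tr}R'=o(p)$.

Now use the van Trees inequality and $(F+R')^{-1}\succeq F^{-1}-F^{-1}R'F^{-1}$. The Bayes risk is at least
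$$n^{-1}\{\tau^2\operatorname{tr}(BS^{-1})-o(p)\}=(1-o(1))\mathcal R_n.$$

**Sparse regime.** By assumption $\Sigma\preceq C\operatorname{diag}\Sigma$, so (14) gives $\sum_jR_{jj}/\Sigma_{jj}\le C\sqrt p$. Hence at least $p/2$ indices outside the support of $\beta$ satisfy $\mathcal J_{jj}=(1+O(p^{-1/2}))S_{jj}/\tau^2$. From these indices form $s'=s-\|\beta\|_0$ disjoint blocks of size $q=\lfloor p/(2s')\rfloor$. Then $s'\log q\sim k$.

Fix $\gamma\in(0,1)$ and define $t_j>0$ by
$$nt_j^2S_{jj}=2(1-\gamma)\tau^2\log q.$$
Independently in each block $l$, draw a uniform index $J_l$ and a uniform sign $\varsigma_l$. Set $\delta=\sum_l\varsigma_lt_{J_l}e_{J_l}$. Then $|\delta|^2\le Ck/n=o(\eta^2)$, so $\Xi_\delta\in\mathcal N$.

The Bayes risk equals $\mathbb E\|\delta\|_S^2-\mathbb E\|\mathbb E[\delta\mid\text{data}]\|_S^2$. Because the signs are independent, the first term is $(1-\gamma+o(1))\mathcal R_n$. The second is at most
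$$\frac{C\log q}n\sum_l\mathbb E\sum_j\mathbb P(J_l=j\mid\text{data})^2.\tag{15}$$
It remains to show that each expectation in (15) tends to zero, uniformly in $l$.

By Jensen's inequality, we may also reveal all signs and all indices other than $J_l$. Let $\mathcal L_j$ be the likelihood ratio of the model with $J_l=j$ to the model with no spike in block $l$. The posterior probabilities are $w_j=\mathcal L_j/\sum_{j'}\mathcal L_{j'}$, and $\mathbb E\sum_jw_j^2=\mathbb Ew_{J_l}$.

Given $J_l=j$ and the mask, one observation contributes $\frac12\sum_i\{\mu_i\chi_i^2-\log(1+\mu_i)\}$ to $\log\mathcal L_j$. Here $1+\mu_i$ are the relative eigenvalues of the two observed covariance matrices. The derivative formula above gives
$$\sum_i\mu_i^2\le Ct_j^2\Sigma_{jj}=o(1),\qquad\tfrac12\mathbb E\sum_i\mu_i^2=(1+o(1))t_j^2\mathcal J_{jj}.$$
So $\log\mathcal L_j$ has mean $(1-\gamma+o(1))\log q$ and variance $O(\log q)$. By Chebyshev's inequality, $\mathcal L_{J_l}\le q^{1-\gamma/2}$ with probability $1-o(1)$.

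The average $q^{-1}\sum_j\mathcal L_j$ is the likelihood ratio of the marginal law of the data. Under that law it is smaller than $q^{-\gamma/4}$ with probability at most $q^{-\gamma/4}$. Therefore $w_{J_l}\le q^{-\gamma/4}$ with probability $1-o(1)$, and (15) is $o(k/n)$. Letting $\gamma\to0$ completes the proof. ∎

### 6.5 Proof of Theorem 4

Normalize $\|u\|_{\Sigma^{-1}}=1$.

**Part (a).** With $D=D(w,b)$,
$$\widehat\psi-u^\top\beta=(u-\Sigma w)^\top(b-\beta)+\langle D,G-\Xi\rangle.$$
The first term is $o_{\mathbb P}(n^{-1/2})$. Work in coordinates where $\Xi=I$. There $H_\Xi$ has spectrum in $[\lambda_0^2,1]$ by Theorem 1(a). Also $\|D_0\|_{\rm F}^2=1/2$, and $\|D-D_0\|_{\rm F}=o_{\mathbb P}(1)$ by (10).

Let $\alpha\to0$ slowly. Regularity holds with probability tending to one, provided $\log p=o(n)$.[^1] Regularity and (8) give $\widehat V=nV(D)=(1+o_{\mathbb P}(1))V_u$, and $V_u\ge1$. Condition on the masks and the preliminary estimates. By Lemma 2(a), the second term has variance $(1+o(1))V(D)$, and $\max_l\mu_l^2/\sum_l\mu_l^2=O(1/n)$. Lyapunov's theorem gives the normal limit.

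[^1]: The condition $\log p=o(n)$ is a standing assumption of Section 3. It is automatic in part (b), and under (A4).

**Part (b).** Put
$$e_n=\frac{(p+\log n)\log(n\kappa)}n,\qquad n_0=\lceil ne_n^{1/3}\rceil,\qquad\ell=\lceil\log n\rceil,\qquad m=\lfloor n_0/\ell\rfloor.$$
Obtain $A$ from Lemma 1 with $t=\log n$. Then $\eta^2n/m=O(e_n^{1/3})$ and $m/(p+\log n)\to\infty$.

Set $w=A_{XX}^{-1}u$ and $b_0=\beta(A)$. Using the unknown-covariance form of (7), iterate $b_i=b_{i-1}+g_i(b_{i-1})$ on $\ell$ fresh batches of size $m$, and take $b=b_\ell$. With probability $1-o(1)$, Lemma 1 succeeds and these batches are regular with $\alpha=1/2$. Condition on such $A$ and such masks.

The errors $\delta_i=b_i-\beta$ obey $\delta_i=K\delta_{i-1}+\xi_i$. By (12), the $\xi_i$ are martingale differences with conditional covariance at most $C(1+|\delta_{i-1}|^2)\Sigma^{-1}/m$. Hence
$$\mathbb E|\delta_i|^2\le(\eta^2+Cp/m)\,\mathbb E|\delta_{i-1}|^2+Cp/m,$$
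and $\max_i\mathbb E|\delta_i|^2\to0$. Next,
$$(u-\Sigma w)^\top\delta_\ell=u^\top K^{\ell+1}\delta_0+\sum_{i=1}^\ell u^\top K^{\ell+1-i}\xi_i.$$
By orthogonality, its second moment is at most $\eta^{2\ell+2}+C\eta^2/m=o(1/n)$. Since also $|w-\Sigma^{-1}u|\le\eta$, condition (10) holds. ∎

# Supplementary Material

## A Technical lemmas

**Fact 1** (matrix Chernoff [17]). Let $U_1,\dots,U_m$ be independent $q\times q$ matrices with $0\preceq U_i\preceq LI$ and $\mathbb EU_i=I$. For $\alpha\in(0,1)$, we have $\|m^{-1}\sum_iU_i-I\|_{\rm op}\le\alpha$ with probability at least $1-2qe^{-\alpha^2m/(3L)}$.

**Fact 2.** Let $\zeta=\sum_l\mu_l(\chi_l^2-1)$, with independent $\chi_1^2$ variables. If $\|\mu\|_\infty<1/2$, then $\log\mathbb Ee^\zeta\le\|\mu\|_2^2/(1-2\|\mu\|_\infty)$. For any $\mu$, we have $|\zeta|\le2\|\mu\|_2\sqrt t+2\|\mu\|_\infty t$ with probability at least $1-2e^{-t}$.

**Fact 3** (van Trees; see [7]). Consider a smooth parametric model with total information $\mathcal J(v)$. Let the prior have a smooth density on a cube, vanishing on its boundary, with information $\mathcal J_\pi$. Every estimator satisfies $\mathbb E(\widehat v-v)(\widehat v-v)^\top\succeq\{\mathbb E\mathcal J(v)+\mathcal J_\pi\}^{-1}$.

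**Fact 4** ([20] and [18, Sections 2.6 and 2.14]). Let $f_\vartheta$ be $[0,1]$-valued functions on a finite set, indexed by a subset of $\mathbb R^q$. Suppose that each condition $f_\vartheta(x)>y$ is a polynomial inequality in $\vartheta$ of degree at most $L$. With probability at least $1-e^{-t}$, all their empirical means over $N$ independent draws are within $C\sqrt{(q\log(2L)+t)/N}$ of their expectations.

## B Proof of Lemma 2

Conjugate by $A^{1/2}$. Then $\mathcal H$ becomes $\sum_iP_i\otimes P_i$ for orthogonal projections $P_i$. By Theorem 1(a), $H_A\succeq\lambda(A)^2I$ in these coordinates. Fact 1, applied to $H_A^{-1/2}(P_i\otimes P_i)H_A^{-1/2}$, gives the probability of regularity.

Put $N=\mathcal H^{-1}D$ and $N_i=W_iNW_i$. Then
$$\langle D,G-\Xi\rangle=\sum_i\{Z_i^\top N_iZ_i-\operatorname{tr}(N_i\Xi)\}.$$
The $\mu_l$ are therefore the eigenvalues of the matrices $\Xi^{1/2}N_i\Xi^{1/2}$. Since $W_iAW_i=W_i$,
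$$\sum_i\operatorname{tr}(N_iAN_iA)=\langle N,\mathcal HN\rangle=V(D)/2.$$
Each summand is at most $\operatorname{tr}(NANA)\le V(D)/(m\lambda(A)^2)$. Comparing $\Xi$ with $A$ proves (a).

Theorem 1(a) and regularity give $(1-\alpha)mV(D)\le2\operatorname{tr}(D\Psi(A)D\Psi(A))$. Expanding the trace proves (b).

If $\|x\|_A=1$ and $D=xx^\top$, then (a) and (b) give $\|\mu\|_2\le C/\sqrt m$ and $\|\mu\|_\infty\le C/m$. Fact 2 and a $1/4$-net of size $9^q$ prove (c). ∎

## C Proof of Lemma 1

Let $\nu=\lambda_0/12$. Simulate $N=\lceil C(d^2\log(2d)+t)\rceil$ masks $O_j'$, and define the monotone map
$$\widehat\Psi(U)=\Big\{N^{-1}\sum_jW_{O_j'}(U)+\nu U^{-1}\Big\}^{-1}.$$
Apply Fact 4 to the functions $O\mapsto x^\top W_O(U)x/x^\top U^{-1}x$, indexed by $(U,x)$. By Cramer's rule the relevant degree is at most $2d+1$. With probability at least $1-e^{-t}$, simultaneously for all $U\succ0$,
$$\Psi(U)^{-1}\preceq\widehat\Psi(U)^{-1}\preceq\Psi(U)^{-1}+2\nu U^{-1}.$$
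We work on this event.

**An enlargement step.** Suppose $\Xi\preceq U_0\preceq h\Xi$. Iterate $U_{j+1}=U_0+6\nu\widehat\Psi(U_j)$, and return the first $U_j$ for which $U_{j+1}\preceq2U_j$.

The sequence is increasing. It stays below $2h\Xi$ by induction, because $12\nu\Psi(\Xi)\preceq\Xi$. Each step that does not stop at least doubles the determinant, so there are at most $d\log_2(2h)$ such steps. On stopping, $\widehat\Psi(U_j)^{-1}\succeq3\nu U_j^{-1}$. The output $U$ therefore satisfies
$$\Xi\preceq U\preceq2h\Xi,\qquad\lambda(U)\ge\nu.$$

**The recursion.** Start from $A_0=I$. Since $W_O(\Xi)_{jj}\le1\{j\in O\}(\Xi^{-1})_{jj}$, we have $\lambda(I)=\rho_*\ge\lambda_0$. Divide half of the observations into $\ell=\lceil\log_2\kappa\rceil$ batches. In round $i$, compute $G$ with weight $A_{i-1}$, and let $A_i$ be the enlargement of $G+A_{i-1}/8$.

Suppose $\Xi\preceq A_{i-1}\preceq h_{i-1}\Xi$ and $\lambda(A_{i-1})\ge\nu$. By Lemma 2, $\pm(G-\Xi)\preceq A_{i-1}/8$ with probability at least $1-2e^{-t}$. On that event the same properties hold for $A_i$, with $h_i=2+h_{i-1}/2$. As $h_0=\kappa$, we obtain $h_\ell\le5$.

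Finally, compute $G$ from the other half of the observations with weight $A_\ell$. Lemma 2(c) gives $\pm(G-\Xi)\preceq C\sqrt{(d+t)/n_0}\,\Xi$. Return $A=G$. Every step is a matrix operation in dimension at most $d^2$, and the number of steps is polynomial. ∎

## D Proofs of Proposition 1 and Corollary 1

Let $w$ be a function of the mask that is supported on $O$ and has mean $x$. Apply the first formula in (11) to the vector $\Psi x$ and take expectations. This gives
$$x^\top\Psi x\le\mathbb E[w^\top\Xi w].\tag{16}$$

**Proposition 1.** Part (a) follows from $\Psi(A)\preceq\lambda_{\max}(A)\Psi(I)\preceq\lambda_{\max}(A)I/\rho_*$. For (b), the second formula in (11) gives $W_O(A)\succeq\sum_l1\{J_l\subseteq O\}\Theta_l$, and we take expectations.

For (c), use (16) with $w=(W_O(\Sigma)\Psi(\Sigma)x_X,\ x_d)$. This yields
$$x^\top\Psi x\le x^\top\Xi x+x_X^\top(\Psi(\Sigma)-\Sigma)x_X.$$
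Since $x^\top\Xi x=\|x_X+x_d\beta\|_\Sigma^2+\sigma^2x_d^2$, Cauchy–Schwarz gives $\|x_X\|_\Sigma^2\le(1+\|\beta\|_\Sigma^2/\sigma^2)x^\top\Xi x$. Combining the two bounds proves (c). ∎

**Corollary 1.** Assumption (A3) holds by Proposition 1(a). Throughout the parameter class, $S=(1+o(1))\rho I$, and $\tau^2$ is within a factor $1+o(1)$ of its value at $\Sigma=I$. At $\Sigma=I$, the vector $\beta^O$ is $\beta$ with its unobserved coordinates set to zero. Jensen's inequality, and (16) with $w=\theta(\beta^O/\rho)$, give
$$\tau_{\rm k}^2\le\sigma^2+(1-\rho)\|\beta\|_2^2,\qquad\tau_{\rm u}^2\le\sigma^2+\frac{1-\rho}\rho\|\beta\|_2^2.\tag{17}$$

For the upper bound, use $n_0=\lceil\sqrt{nk\log(np)}\rceil=o(n)$ observations to form $x=\widetilde X^\top y/n_0$. Let $b$ keep the $s$ entries of $x$ that are largest in absolute value. Then $\|b-\beta\|_2\le2\max_{|J|\le2s}\|(x-\beta)_J\|_2$. By Bernstein's inequality and a net argument, this is $O(\eta+\sqrt{(k+\log n)/n_0})=o(1)$ with probability at least $1-n^{-2}$.

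On that event, the covariance $A$ of the model $(I,b,\sigma^2)$ satisfies (8) with some vanishing radius. Apply Theorem 2 to the remaining observations, and project the result onto the ball of radius $M$. The failure event contributes $O(n^{-2})$, and (17) gives the stated bound.

For the lower bound, take $\Sigma=I$, and let $\beta$ have $\lfloor\sqrt s\rfloor$ equal nonzero entries and norm $M'<M$. Then $v_O\to\sigma^2+(1-\rho)M'^2$ in probability, so $\|\bar\beta-\rho\beta\|_2\to0$. The last term of (5) is at most $\sigma^{-2}\operatorname{diag}(\beta_j^2)$, so $\|\Psi_{XX}-I/\rho\|_{\rm op}\to0$. By (4), both inequalities in (17) become equalities in the limit. For large $n$, the set $\mathcal N$ lies in the parameter class. Apply Theorem 3 and let $M'\uparrow M$. ∎
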